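# Near-Optimal Pay Strategies for Any Prior on a Static Global Factor: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A gig economy platform that makes take-it-or-leave-it pay offers must infer market conditions from the same responses that determine its profit. We study this problem when workers' reservation wages share an unknown global factor that stays fixed over the horizon, and pay is chosen from a finite menu. We show that the optimal regret can be attained to within a factor $1+\varepsilon$ and an additive $\eta$ in quasi-polynomial time, for each fixed $\varepsilon>0$. The result holds for every prior, wage distribution, cancellation rate, and number of requests and workers. It requires no smoothness or parametric form, only that a higher global factor makes acceptance less likely. Its source is a structural fact: under any policy, the history can be replaced by a summary of polylogarithmic size that nearly preserves regret at every value of the global factor. The same result holds for all finite-horizon control problems with binary responses that are monotone in a static hidden parameter. For that larger class, quasi-polynomial time is necessary under the Exponential Time Hypothesis. For the pay problem itself, exact optimization is NP-hard even with one request and a two-point prior, and general priors admit no fully polynomial scheme unless P = NP.

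**Key words:** Gig economy, Bayesian dynamic pricing, small-sample learning, approximation schemes, partially observed Markov decision processes

## 1 Introduction

Ride-hailing and delivery platforms now quote workers a price for each job. Whether a worker accepts depends partly on her own circumstances and partly on conditions that affect everyone, such as a competitor's bonus. The platform sees neither. Each offer is therefore both a purchase of labor and an experiment, and the platform may run out of workers or requests before it has learned much.

Delarue, Lian, and Qin (working paper; henceforth DLQ) model this situation by adding a shared *global factor* to independent reservation wages. They solve the problem when the factor is known. When it is unknown, they restrict it to two values, observe that their exact algorithm can take hours on small instances, and turn to heuristics. Their work leaves a basic question unanswered: can a platform compute a nearly optimal way to learn while paying, for a realistic prior on the global factor?

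The obstacle is the belief. If the factor takes $S$ values, a grid over beliefs has size exponential in $S$. Recording the responses at each of $K$ pay levels instead gives a state space exponential in $K$. Regret rates avoid this obstacle, but they do not compare a policy with the best policy for the prior and horizon at hand. That comparison is the one that matters with small samples.

In this paper, we show that the *order* on the global factor removes the exponential dependence. Suppose that the factor is fixed over the horizon, there are $n$ workers, and the menu has $K$ pay levels. We compute a policy whose regret is at most $1+\varepsilon$ times the optimal regret, plus $\eta$, in time

$$\exp\!\Big(O\big(\varepsilon^{-2}\log^4(2nK/\varepsilon\eta)\big)\Big).$$

Here money is scaled so that one job gains or loses at most 1. The prior and the wage distribution are arbitrary, and they enter through a table of polynomial size. In particular, acceptance probabilities may have any number of jumps, as they do under the discrete wage distributions of DLQ.

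The main tool is a *sketch* of the likelihood function: a step function with polylogarithmically many steps, updated after each response. It groups neighboring values of the factor until the data begin to tell them apart. Monotonicity guarantees that, with high probability, only a few groups are plausible at once. The sketch does not depend on the prior or the policy, so it also yields nearly minimax policies. It applies to any finite control problem whose binary responses are monotone in a static hidden parameter.

We then establish limits. The two-point problem of DLQ is NP-hard with a single request. For general priors, running time polynomial in both the instance and the accuracy is impossible unless P = NP. For the larger monotone class, even a factor of two requires quasi-polynomial time under the Exponential Time Hypothesis (ETH).

Section 2 reviews the literature and Section 3 describes the model. Section 4 states the result for pay, Section 5 develops the general algorithm, and Section 6 gives the lower bounds. All proofs are in the appendices.

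## 2 Related literature

**Pricing and learning.** Bayesian pricing goes back to Rothschild (1974). Guarantees are available for special priors. Harrison et al. (2012) obtain bounded regret with two demand hypotheses. Farias and Van Roy (2010) obtain one third of the optimal revenue with exponential reservation prices and a gamma prior on the arrival rate. Another stream determines growth rates of regret, for smooth parametric demand (Broder and Rusmevichientong 2012) and for demand with jumps (Kleinberg and Leighton 2003, Cesa-Bianchi et al. 2019). We instead approximate the optimal regret of each instance. We know of no earlier subexponential algorithm that does so to within $1+\varepsilon$ for arbitrary priors over stochastically ordered demand curves.

**Sequential take-it-or-leave-it offers.** With independent values, optimal sequential posted prices admit approximation schemes (Chakraborty et al. 2010). With one item and arbitrarily correlated buyers, Penumatsa and Udwani (2026) obtain a $1-1/e$ approximation and show that improving it is NP-hard. A single item leaves no role for adaptivity, since the first acceptance ends the process. Our correlation is more structured, but we allow many requests and fully adaptive policies.

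**Planning under partial observation.** Partially observed Markov decision processes are PSPACE-hard (Papadimitriou and Tsitsiklis 1987), even when the hidden state never changes (Steimle et al. 2021). Belief grids (Lovejoy 1991) handle a fixed number of hidden states. The closest result to ours is the quasi-polynomial algorithm of Golowich et al. (2022), which also comes with an ETH lower bound. They assume that well-separated beliefs produce well-separated distributions of the next observation. This fails for binary responses and three or more hidden values. They ask for natural assumptions that permit planning with fewer observations than hidden states. Monotonicity in a static parameter is such an assumption.

**Methods.** Step-function beliefs are familiar from noisy binary search (Horstein 1963, Karp and Kleinberg 2007, Gretta and Price 2023), where the aim is to locate a threshold with few queries. We borrow three further ideas. Lemma 1 adapts the usual Hellinger affinity bound. The cancellation of errors in Lemma 2 parallels advanced composition in differential privacy (Dwork et al. 2010). Our linear program uses the sequence form of Koller et al. (1996).

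## 3 Model Description

### 3.1 Basic Assumptions

We follow DLQ. A platform has $m$ identical requests, each worth $v$, and approaches $n$ workers in turn. Worker $i$ accepts pay $p$ if $p\ge W_i+C$. The individual factors $W_i$ are i.i.d. with known distribution function $F$. The global factor $C$ is drawn once, independently, from a known prior $\mu$.

An acceptance serves one request and earns $v-p$. After a rejection, the request is canceled with probability $q$. Each worker receives at most one offer, and the process ends when workers or requests run out. At most one request leaves per offer, so we may assume $m\le n$.

We place no restriction on $F$ or $\mu$. The only property we use is that the acceptance probability

$$a_p(c)=F(p-c)$$

is nonincreasing in $c$. Our positive results therefore cover any stochastically ordered family of wage distributions.

Pay is chosen from a finite menu of $K$ levels, with money scaled so that $|v-p|\le1$ on the menu. When $W_i$ and $C$ have finite nonnegative supports, as in DLQ, this covers unrestricted pay. Indeed, any offer can be lowered to zero or to a sum of two support points without changing the response.

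### 3.2 The Platform's Problem

A policy maps the observed history to a possibly random offer. Let $V^c(\pi)$ be the expected profit of policy $\pi$ when $C=c$, and let $V^c=\max_\pi V^c(\pi)$ be the clairvoyant value. Define

$$\mathrm{Regret}_c(\pi)=V^c-V^c(\pi),\qquad \mathrm{Regret}(\pi)=\mathbb E_\mu[\mathrm{Regret}_C(\pi)].$$

A policy maximizes expected profit exactly when it attains $\mathrm{Regret}^*=\min_\pi\mathrm{Regret}(\pi)$.

To specify the input, fix a tolerance $\eta\in(0,1]$ and round each $a_p(c)$ down to a multiple of $\xi=1/\lceil16n^2/\eta\rceil$. Each coordinate of the rounded vector is nonincreasing in $c$. The vector therefore takes at most $K/\xi+1$ values, each on an interval. We call these values *scenarios*. The algorithm receives the table of scenarios and their prior probabilities. For finite supports, this table is computable in polynomial time.

Running times count arithmetic operations and omit a factor polynomial in the encoding length of the rational data. To compute a policy means to produce a procedure that returns its decision at any history within the stated time.

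## 4 Near-Optimal Pay with Unknown Global Factor

Our main result is the following.

**Theorem 1.** *Consider the model of Section 3. Let $\varepsilon,\eta\in(0,1]$ and $\ell_0=\log(2nK/\varepsilon\eta)$. There is a recursively updated sketch of the history, consisting of $O(\varepsilon^{-2}\ell_0^3)$ integers of $O(\ell_0)$ bits each, with the following properties. Call a policy a* sketch policy *if it depends only on the sketch and the numbers of remaining requests and workers.*

1. *In time $\exp(O(\varepsilon^{-2}\ell_0^4))$, one can compute a deterministic sketch policy $\hat\pi$ with*
$$\mathrm{Regret}(\hat\pi)\le(1+\varepsilon)\,\mathrm{Regret}^*+\eta. \tag{1}$$

2. *For every policy $\pi$, there is a randomized sketch policy $\hat\pi$ with*
$$\mathrm{Regret}_c(\hat\pi)\le(1+\varepsilon)\,\mathrm{Regret}_c(\pi)+\eta\quad\text{for all }c.$$

3. *In the same time as in part 1, one can compute a randomized sketch policy whose worst-case regret over $c$ is at most $1+\varepsilon$ times the minimax regret, plus $\eta$.*

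The guarantee concerns regret, which is much more demanding than a guarantee on profit when the market is large. A policy can earn 99% of the optimal profit while losing many times more than necessary to uncertainty. Note also that $\eta$ is a total over the horizon, rather than a loss per request. Taking $\varepsilon=1/\log n$ and $\eta=1/n$ keeps the running time quasi-polynomial and gives regret $(1+o(1))\mathrm{Regret}^*+o(1)$, whatever the growth rate of $\mathrm{Regret}^*$.

Part 2 involves no prior. Any tradeoff among market conditions that some policy achieves is nearly achieved by a policy with polylogarithmic memory.

## 5 The General Case: Learning an Ordered Factor

### 5.1 Ordered Learning Problems

The argument does not depend on how requests and workers evolve, so we present it in a more general setting.

**Definition 1.** An *ordered learning problem* has a horizon $T$, a fixed hidden scenario $\theta\in\{1,\dots,S\}$, a finite set $\mathcal X$ of observed states with a given initial state, and a finite action set $\mathcal A$. Taking action $p$ in state $x$ has three effects.

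- It incurs an unobserved cost $g(x,p,\theta)\in[0,1]$.
- It produces an observed response $y\in\{0,1\}$. For each $(x,p)$, the probability of $y=1$ is monotone in $\theta$, in either direction.
- It leads to a state $x'$ drawn from a kernel $\Gamma(x'\mid x,p,y)$ that does not depend on $\theta$.

All these functions are known. We write $J_\theta(\pi)$ for the expected total cost of policy $\pi$ in scenario $\theta$.

In the pay problem, the state counts remaining requests and workers, and the cost is the loss from an offer in the clairvoyant's Bellman equation. The definition also allows random arrivals and departures with capped queues, observable request types, and a seller pricing limited inventory.

Fix $\varepsilon,\eta\in(0,1]$. Let $N\ge16$ be an integer upper bound on $S,T,|\mathcal X|,|\mathcal A|,1/\varepsilon$, and $1/\eta$. Set

$$\ell=\lceil\log_2N\rceil,\qquad \gamma=\frac{\varepsilon}{80\ell},\qquad \delta=\frac{\gamma^2}{16},\qquad D=\Big\lceil\frac{120\ell}{\delta}\Big\rceil=O(\varepsilon^{-2}\ell^3).$$

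### 5.2 Sketching the Likelihood

First clip all response probabilities to $[N^{-4},1-N^{-4}]$, which preserves monotonicity. In a period with state $x$ and action $p$, write $P_i(\cdot)$ for the clipped response distribution in scenario $i$. If the response is $y$, define for $i\le j$

$$H(i,j)=\sum_{y'\in\{0,1\}}\Big(\sqrt{P_i(y')}-\sqrt{P_j(y')}\Big)^2,\qquad X(i,j)=\log\frac{P_i(y)}{P_j(y)},$$

$$d(i,j)=H(i,j)+2\log\cosh\big(X(i,j)/2\big). \tag{2}$$

The first term of $d$ measures how well the action separates the two scenarios on average. The second measures how well the realized response separated them, which matters after a rare response. Let $\tilde d$ be $d$ computed by a fixed rule to finite precision: a nonnegative multiple of $\delta/T$ with $d-2\delta/T\le\tilde d\le d$.

A *sketch* is a collection of at most $D$ disjoint intervals of scenarios, called *cells*. Each cell has a *weight* and a *clock*. The initial sketch is the single cell $[1,S]$, with weight 1 and clock 0.

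---

**Algorithm 1** Sketch update after observing $(x,p,y)$

**Step 1: Split.** For each cell $[i,j]$, add $\tilde d(i,j)$ to its clock. If the clock now exceeds $\delta$:

- Cut the cell into two halves whose sizes differ by at most one.
- Cut each half into pieces from left to right. A piece starting at $i'$ ends just before the first $j'$ with $\tilde d(i',j')>\delta$, or at the end of the half.
- Make each piece a cell, with the old weight and clock 0.

**Step 2: Reweight.** For each cell, round $P_i(y)$ down to an integer power of $1+\gamma/T$, where $i$ is its left endpoint. Multiply its weight by the result.

**Step 3: Prune.** Keep the $D$ heaviest cells, breaking ties by position.

---

For a sketch $z$, let $\Lambda_z(\theta)$ be the weight of the cell containing $\theta$, or zero if that cell has been discarded.

A history $h$ lists the states, actions, and responses so far. Let $x(h)$ and $z(h)$ be its current state and sketch. Given a policy $\pi$, let $\omega(h)$ be the product of the action probabilities and the $\Gamma$-probabilities along $h$. The probability of $h$ in scenario $\theta$ is $\omega(h)$ times the likelihood of its responses. Replacing that likelihood by the sketch gives the *sketched cost*

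$$\hat J_\theta(\pi)=\sum_{h:\,|h|<T}\omega(h)\,\Lambda_{z(h)}(\theta)\sum_p\pi(p\mid h)\,g(x(h),p,\theta). \tag{3}$$

**Theorem 2 (Accuracy of the sketch).** *In every ordered learning problem, for every policy $\pi$ and scenario $\theta$,*

$$\hat J_\theta(\pi)\le e^{\varepsilon/4}J_\theta(\pi)+\eta/8\qquad\text{and}\qquad J_\theta(\pi)\le e^{\varepsilon/4}\hat J_\theta(\pi)+\eta/8.$$

Two facts drive the proof. First, representing a scenario by a neighbor creates log-likelihood errors of both signs. Their total is governed by a sum of squares, which the clock controls however long the cell lasts. Second, $d$ is superadditive along the order. If many splits have occurred inside an interval, then the data have strongly separated its endpoints, and they are very unlikely to both remain plausible. Step 3 therefore almost never discards the truth.

### 5.3 Dynamic Programming Algorithm

For a prior $\mu$ on scenarios, set $B_T=0$ and compute

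$$B_t(x,z)=\min_p\Big\{\sum_\theta\mu_\theta\Lambda_z(\theta)g(x,p,\theta)+\sum_{y,x'}\Gamma(x'\mid x,p,y)\,B_{t+1}(x',z_y)\Big\}, \tag{4}$$

where $z_y$ is the update of $z$ after $(x,p,y)$. Response probabilities do not appear in the second sum because the weights carry them.

**Theorem 3.** *In every ordered learning problem, the following hold for policies that depend only on the period, the observed state, and the sketch.*

1. *The deterministic policy given by (4) has expected cost at most $1+\varepsilon$ times the Bayes-optimal cost, plus $\eta$.*
2. *Every policy $\pi$ is matched by a randomized policy $\hat\pi$ of this form, with $J_\theta(\hat\pi)\le(1+\varepsilon)J_\theta(\pi)+\eta$ for all $\theta$.*
3. *A linear program gives a randomized policy of this form whose worst-case cost is at most $1+\varepsilon$ times the minimax cost, plus $\eta$.*

*The computations in parts 1 and 3 take time $N^{O(D)}=\exp(O(\varepsilon^{-2}\log^4N))$.*

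A total order is not essential. Suppose that the scenarios are partitioned into $r$ chains, each satisfying Definition 1. Keep one sketch per chain. Theorem 2 holds for all policies, so it applies to each chain separately, and Theorem 3 follows with running time $N^{O(rD)}$. For example, the platform may be unsure of both the global factor and which of $r$ wage distributions it faces.

## 6 The Limits of Pay Optimization

We first show that approximation is unavoidable in the pay problem itself.

**Theorem 4.** *Consider the pay problem with one request, no cancellation, unrestricted pay, a finitely supported $F$, and a uniform prior on a finite set. Let $n$ be given in unary.*

1. *Computing the optimal expected profit is NP-hard, even when the prior has two points.*
2. *Unless P = NP, no algorithm computes a deterministic policy satisfying (1), for all such priors, in time polynomial in the input length, $1/\varepsilon$, and $1/\eta$.*

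Part 1 applies to the exact model of DLQ. Unless P = NP, no refinement of their exact method runs in polynomial time. Part 2 needs priors with growing support. For fixed $S$, a sketch has at most $S$ cells and our scheme is fully polynomial, as one expects from belief grids.

Our second lower bound concerns constant $\varepsilon$ in the general class.

**Theorem 5.** *Under ETH, no algorithm for ordered learning problems computes a deterministic policy with the guarantee of Theorem 3(1) in time $N^{o(\log N/\log\log N)}$, even for $\varepsilon=1$ and a uniform prior.*

Thus, under ETH, the complexity of approximating ordered learning problems is quasi-polynomial, with only the power of $\log N$ undetermined.

## 7 Conclusion and Discussion

When market conditions are ordered and fixed over the horizon, a platform can compress its history into polylogarithmically many numbers and plan on that summary with nearly optimal regret. Neither a two-point prior nor a convenient wage distribution is needed.

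Our result concerns complexity. The constants are large, and we do not claim that (4) can be solved in real time as stated. Two questions remain open. Theorem 5 uses transitions that the pay model does not have, so that model may admit a polynomial-time scheme for each fixed $\varepsilon$. Our proof also does not cover a global factor that changes during the horizon, since a discarded scenario could then become relevant again.

# Appendices

## A Proofs: Accuracy of the Sketch

Fix a policy. In Section A.1, all probabilities refer to the clipped model. Let $L_h(\theta)$ be the product of $P_\theta(y)$ along history $h$, and let $Q_h(i,j)$ be the sum of $d(i,j)$ along $h$. Sums over $h$ range over histories of one fixed length $t\le T$, so that $\sum_h\omega(h)L_h(\theta)=1$.

The *unpruned sketch* is obtained by always omitting Step 3. Let $\hat L_h(\theta)$ be the weight it gives to $\theta$. Steps 1 and 2 treat each cell separately. Hence every cell of the actual sketch is a cell of the unpruned sketch, with the same weight.

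Because $S\le2^\ell$ and singletons never split, each scenario belongs to at most $\ell$ non-singleton cells over time. In particular, it undergoes at most $\ell$ splits.

### A.1 Auxiliary Results

**Lemma 1 (Separation).**

1. *For $i\le j\le k$, we have $d(i,k)\ge d(i,j)+d(j,k)$.*
2. *If $d(i,j)\le3\delta$, then $|X(i,j)|\le\gamma$.*
3. *For $i\le j$, we have $\sum_h\omega(h)\sqrt{L_h(i)L_h(j)}\,e^{Q_h(i,j)/4}\le1$.*

*Proof.* **Item 1.** Both $\sqrt{P_i(y')}$ and $\log P_i(y)$ are monotone in $i$. The functions $u^2$ and $\log\cosh(u/2)$ are even, convex, and zero at zero. They are therefore superadditive on arguments of the same sign.

**Item 2.** We have $1+X^2/4\le\cosh^2(X/2)\le e^{3\delta}\le1+4\delta$, so $X^2\le16\delta=\gamma^2$.

**Item 3.** Observe that $\sum_y\sqrt{P_i(y)P_j(y)}=1-H/2$ and $\sqrt{P_i(y)P_j(y)}\cosh(X/2)=(P_i(y)+P_j(y))/2$. By Cauchy–Schwarz,

$$\sum_y\sqrt{P_i(y)P_j(y)}\,e^{d/4}=e^{H/4}\sum_y\sqrt{P_i(y)P_j(y)}\,\sqrt{\cosh(X/2)}\le e^{H/4}\sqrt{1-H/2}\le1.$$

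Action and transition probabilities sum to one, so the claim follows by induction on $t$. ∎

Define the error $Z_h(\theta)=\log(\hat L_h(\theta)/L_h(\theta))$. Call $\theta$ *accurate* at $h$ if $|Z_h(\theta)|\le\varepsilon/4$.

**Lemma 2 (Errors cancel).** *For every $\theta$,*

$$\sum_{h:\ \theta\text{ not accurate}}\omega(h)\max\{L_h(\theta),\hat L_h(\theta)\}\le N^{-12}.$$

*Proof.* We work in scenario $\theta$ with the unpruned sketch.

**Step 1: Decompose the error.** Let $i_s$ be the left endpoint of the cell containing $\theta$ at the start of period $s$. Write $H_s=H(i_s,\theta)$ and $X_s=X(i_s,\theta)$ for that period. Let $\chi_s=1$ if the sum of $H_r$ over the periods $r\le s$ that began with this same cell is at most $3\delta$, and let $\chi_s=0$ otherwise.

Both $H_s$ and $\chi_s$ are determined before the response in period $s$. Each non-singleton cell contributes at most $3\delta$ to $\sum_s\chi_sH_s$, and a singleton contributes zero. Thus

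$$\sum_s\chi_sH_s\le3\delta\ell. \tag{5}$$

Define $Y_s=\chi_sX_s\mathbf 1\{|X_s|\le\gamma\}$.

Suppose that the cell $[i_s,j]$ is not split in period $s$. Its clock is then at most $\delta$, so its unrounded values $d(i_s,j)$ sum to at most $3\delta$ over its life so far. By Lemma 1(1–2), $\chi_s=1$ and $|X_s|\le\gamma$. Apart from weight rounding, $Z$ changes by exactly $Y_s$.

Suppose instead that the cell is split. The new left endpoint $i'$ satisfies $d(i',\theta)\le3\delta$. Apart from weight rounding, $Z$ changes by at most $\gamma$ in absolute value, and this change differs from $Y_s$ by at most $2\gamma$.

There are at most $\ell$ splits, and weight rounding contributes at most $\gamma$ in total. Therefore

$$|Z_h(\theta)|\le\Big|\sum_{s\le t}Y_s\Big|+(2\ell+1)\gamma. \tag{6}$$

**Step 2: Bound one period.** For real $X$, put $U=e^{X/2}-1$ and $Y=X\mathbf 1\{|X|\le\gamma\}$. Then $|U|\ge\min\{|X|,1\}/3$. We claim that, for either sign,

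$$e^{\pm Y/\gamma}\le1\pm2U/\gamma+14U^2/\gamma^2. \tag{7}$$

If $|X|>\gamma$, the left side equals 1, and the right side is at least 1 because $|U|\ge\gamma/3$. If $|X|\le\gamma$, use $e^u\le1+u+u^2$ for $|u|\le1$. This gives $|X-2U|\le X^2/2$ and

$$e^{\pm X/\gamma}\le1\pm2U/\gamma+\tfrac32X^2/\gamma^2.$$

Since $X^2\le9U^2$, (7) follows.

For $X=X_s$, the mean of $U$ given the past and the current action is $-H_s/2$, and its second moment is $H_s$. Hence the conditional mean of $e^{\pm Y_s/\gamma}$ is at most $\exp(15\chi_sH_s/\gamma^2)$.

**Step 3: Combine.** By Step 2, $\exp(\pm\sum_sY_s/\gamma-15\sum_s\chi_sH_s/\gamma^2)$ is a supermartingale. By (5), $\mathbb E\,e^{\pm\sum_sY_s/\gamma}\le e^{45\ell/16}\le e^{3\ell}$. Then (6) gives $\mathbb E\,e^{|Z|/\gamma}\le2e^{5\ell+1}\le e^{6\ell}$. The sum in the lemma is at most

$$\mathbb E\big[e^{|Z|}\mathbf 1\{|Z|>\varepsilon/4\}\big]\le e^{6\ell-(1/\gamma-1)\varepsilon/4}=e^{-14\ell+\varepsilon/4}\le N^{-12}.\qquad∎$$

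**Lemma 3 (Counting cells).** *At every history $h$, at most $1+3\ell+2Q_h(i,j)/\delta$ unpruned cells meet $[i,j]$.*

*Proof.* It suffices to count the cuts between $k$ and $k+1$ with $i\le k<j$.

First consider cuts made by halving a cell $I$. If $I\not\subseteq[i,j]$, then $I$ contains $i$ or $j$. This accounts for at most $2\ell$ cuts. If $I\subseteq[i,j]$, the values of $d$ across $I$ sum to more than $\delta$ over its life. The cells present at the start of any period are disjoint. By Lemma 1(1), the values of $d$ across those inside $[i,j]$ sum to at most $d(i,j)$ in that period. There are thus at most $Q_h(i,j)/\delta$ such cuts.

Every other cut closes a piece $[i',k]$ in a period in which $d(i',k+1)>\delta$. If $i'<i$, the piece contains $i$. This happens at most $\ell$ times. Otherwise $[i',k+1]\subseteq[i,j]$. Such intervals from the same period overlap only at endpoints, so there are at most $d(i,j)/\delta$ of them in that period. Summing over periods gives at most $Q_h(i,j)/\delta$ further cuts. ∎

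**Lemma 4 (Pruning is safe).** *In scenario $\theta$, the probability that $\theta$ is ever discarded is at most $4N^{-4}$.*

*Proof.* Fix $t$ and let $M_h=\max_iL_h(i)$. Then $\sum_h\omega(h)M_h\le S\le N$. Call $h$ *bad* if either of the following holds:

- (a) Some $i$ is not accurate and has $\max\{L_h(i),\hat L_h(i)\}\ge N^{-6}M_h$.
- (b) Some $i\le j$ have $L_h(i),L_h(j)\ge N^{-6}M_h/2$ and $Q_h(i,j)>56\ell$.

By Lemma 2 and a union bound, histories of type (a) contribute at most $N\cdot N^6\cdot N^{-12}=N^{-5}$ to $\sum_h\omega(h)M_h$. By Lemma 1(3), histories of type (b) contribute at most $N^2\cdot2N^6e^{-14\ell}\le N^{-5}$. Since $L_h(\theta)\le M_h$, bad histories have probability at most $2N^{-5}$.

Suppose $h$ is not bad. Call an unpruned cell *heavy* if its weight is at least $N^{-6}M_h$. Every scenario in a heavy cell is accurate, so its likelihood is at least $N^{-6}M_h/2$. If heavy cells exist, the leftmost and rightmost such scenarios $i,j$ therefore satisfy $Q_h(i,j)\le56\ell$. By Lemma 3, there are at most $1+3\ell+112\ell/\delta\le D$ heavy cells.

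If $\theta$ is discarded in period $t$, then $D$ other cells weigh at least as much as its cell. Its cell is thus not heavy. This forces $L_h(\theta)<2N^{-6}M_h$, since otherwise $\theta$ would be accurate and its cell heavy.

The probability of discarding $\theta$ in period $t$ is therefore at most

$$2N^{-5}+2N^{-6}\sum_h\omega(h)M_h\le4N^{-5}.$$

Summing over $t\le T\le N$ completes the proof. ∎

### A.2 Proof of Theorem 2

Let $J'_\theta$ be the expected cost in the clipped model. It equals (3) with $L_h(\theta)$ in place of $\Lambda_{z(h)}(\theta)$.

We always have $\Lambda_{z(h)}(\theta)\le\hat L_h(\theta)$, with equality unless $\theta$ has been discarded. Costs lie in $[0,1]$. Applying Lemmas 2 and 4 in each period gives

$$\hat J_\theta\le e^{\varepsilon/4}J'_\theta+TN^{-12},\qquad J'_\theta\le e^{\varepsilon/4}\hat J_\theta+T(N^{-12}+4N^{-4}).$$

The original and clipped models can be coupled to agree except with probability $TN^{-4}$. Hence $|J_\theta-J'_\theta|\le T^2N^{-4}\le N^{-2}$. In either direction, the total additive error is at most $e^{1/4}N^{-2}+5N^{-3}\le2N^{-2}\le\eta/8$. ∎

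## B Proofs: Near-Optimal Policies

### B.1 Proof of Theorem 3

If $\hat J_\theta(\hat\pi)\le\hat J_\theta(\pi)$, two applications of Theorem 2 give

$$J_\theta(\hat\pi)\le e^{\varepsilon/2}J_\theta(\pi)+(e^{1/4}+1)\eta/8\le(1+\varepsilon)J_\theta(\pi)+\eta. \tag{8}$$

The same implication holds if all costs are averaged over $\theta$, or all are maximized over $\theta$.

**Part 1.** By backward induction, (4) minimizes $\sum_\theta\mu_\theta\hat J_\theta$ over all policies. Apply (8).

**Parts 2 and 3.** Call $u=(t,x,z)$ a *node*, for $0\le t<T$. Given $\pi$, let $f(u,p)$ be the sum of $\omega(h)\pi(p\mid h)$ over histories that lead to $u$. These nonnegative numbers satisfy $\sum_pf(u_0,p)=1$ at the initial node $u_0$, vanish at other nodes with $t=0$, and obey

$$\sum_{p'}f\big((t+1,x',z'),p'\big)=\sum_{x,z,p,y:\ z_y=z'}f\big((t,x,z),p\big)\,\Gamma(x'\mid x,p,y). \tag{9}$$

Moreover, $\hat J_\theta(\pi)=\sum_{u,p}f(u,p)\Lambda_z(\theta)g(x,p,\theta)$ is linear in $f$.

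Conversely, take any nonnegative solution $f$ of these constraints. At node $u$, choose $p$ with probability proportional to $f(u,p)$, and choose arbitrarily if all these numbers vanish. By (9) and induction on $t$, this policy generates exactly $f$.

Every policy thus has the same sketched costs as a policy that depends only on the node, and (8) proves part 2. Minimizing $\max_\theta\hat J_\theta$ over $f$ is a linear program, and (8) proves part 3.

**Running time.** A cell is described by two endpoints, a clock in $\{0,\delta/T,\dots,\delta\}$, and the integer exponent of its weight. Clipping bounds the absolute value of that exponent by $O(T^2\ell/\gamma)=N^{O(1)}$. Each cell therefore takes $O(\ell)$ bits, and there are $N^{O(D)}$ nodes. An update takes time polynomial in $N$. Both (4) and the linear program can be solved in time $N^{O(D)}$. ∎

### B.2 Proof of Theorem 1

**Step 1: Reduce to scenarios.** Let $c$ round to scenario $\theta$. Under any policy, the two models can be coupled to agree except with probability $n\xi$. Total profit lies in $[-n,n]$, so expected profits differ by at most $2n^2\xi$. The same bound then holds for the clairvoyant values. Consequently,

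$$|\mathrm{Regret}_c(\pi)-\mathrm{Regret}_\theta(\pi)|\le4n^2\xi\le\eta/4. \tag{10}$$

**Step 2: Write regret as a cost.** Let $x$ record the remaining requests and workers, and take $T=n$. Let $V^\theta(x)$ be the clairvoyant value in scenario $\theta$. Let $V^\theta(x,p)$ be the value of offering $p$ and then continuing clairvoyantly. Set

$$g(x,p,\theta)=\frac{V^\theta(x)-V^\theta(x,p)}{2n}\in[0,1].$$

Terminal states are absorbing, with zero cost and a constant response. Cancellation does not depend on $\theta$, so this is an ordered learning problem. Telescoping the Bellman equation gives $\mathrm{Regret}_\theta(\pi)=2nJ_\theta(\pi)$.

**Step 3: Combine.** Apply Theorem 3 with tolerance $\eta/(8n)$. We may take $\log N=O(\ell_0)$. Before termination, the number of remaining workers determines the period, so the resulting policies are sketch policies. Using (10) for both policies being compared, the additive loss in each part is at most $\eta/4+\eta/4+(1+\varepsilon)\eta/4\le\eta$. ∎

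## C Proofs: The Limits of Pay Optimization

### C.1 Proof of Theorem 4

We reduce from the following problem. The input is $u_1,\dots,u_n\in\mathbb Z^S$, with coordinates indexed by $\theta\in\{0,\dots,S-1\}$. The coordinates of each vector sum to zero. The task is to compute

$$\mathrm{OPT}=\min_{s\in\{-1,1\}^n}\Big\|\sum_ts_tu_t\Big\|_2^2.$$

Let $B=n+S+\sum_t\|u_t\|_1$ and $\alpha=1/(100B^3)$. The notation $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $B$. Let $\tau=B^{-\kappa}$ for a sufficiently large absolute constant $\kappa$. The hidden polynomials do not depend on $\kappa$.

We first build an instance with a distinct optimal pay for each worker. We then perturb it so that worker $t$ has two nearly tied offers, corresponding to $s_t=\pm1$.

**Step 1: The base instance.** Set $v=2$. For $1\le t\le n$, let $A_t=\alpha+2t\alpha^2$ and $b_t=A_t+\alpha^2$. Define $\Delta_n=\alpha$, $\Delta_t=(1-b_t)\Delta_{t+1}$ for $t<n$, and

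$$U_t=\sum_{j=t}^n\Delta_j,\qquad \rho_t=\Delta_t/A_t,\qquad w_t=v-\rho_t-U_{t+1},$$

with $U_{n+1}=0$. Then $\alpha/2\le\Delta_t\le\alpha$ and $1-4n\alpha\le\rho_t\le1$. Also,

$$w_{t+1}-w_t=\Delta_{t+1}\Big(\frac{1-b_t}{A_t}-\frac{1-A_{t+1}}{A_{t+1}}\Big)\ge\alpha^2\rho_{t+1}\ge\alpha^2/2.$$

Let $\psi_t(k)=A_k(v-w_k-U_{t+1})-\Delta_t$. We have $\psi_t(t)=0$. Using $\Delta_j-\Delta_{j-1}=b_{j-1}\Delta_j$,

$$\psi_t(k)=\begin{cases}\sum_{j=t+1}^k(b_{j-1}-A_k)\Delta_j,&k>t,\\[2pt]\sum_{j=k+1}^t(A_k-b_{j-1})\Delta_j,&k<t.\end{cases}$$

Hence $\psi_t(k)\le-\alpha^3/2$ for $k\ne t$.

**Step 2: The perturbation.** Let $\sigma=8B\tau/\alpha$, and let $C=\sigma\theta$ with $\theta$ uniform. For numbers $\beta_t=O^*(1)$ to be chosen in Step 5, define $\phi_t$ on $\{0,\dots,2S\}$ by

$$\phi_t(S-1-\theta)=u_t(\theta)+\tau\beta_t,\qquad\phi_t(S)=-4B,\qquad\phi_t(2S-\theta)=-u_t(\theta)-\tau\beta_t.$$

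The distribution $F$ has atoms at $w_t+\sigma j$ for $0\le j\le2S$, with

$$F(w_t+\sigma j)=A_t+(A_t/\rho_t)\sigma j+\tau\phi_t(j). \tag{11}$$

Its remaining mass is at $v$. This is a valid distribution. Successive values for the same $t$ increase by at least $8B\tau-6B\tau$. Passing from $t$ to $t+1$ increases the value by $2\alpha^2+O^*(\tau)$, and all values in (11) lie in $(0,1)$.

**Step 3: Worker $t$ is offered approximately $w_t$.** With one request, a deterministic policy is a list $p_1,\dots,p_n$. By lowering offers as in Section 3.1, we may assume that each is zero, at least $v$, or of the form $w_k+\sigma j$ with $0\le j<3S$. Telescoping shows that the profit in scenario $\theta$ equals

$$U_1+\sum_t\Pi_t(\theta)G_t(\theta), \tag{12}$$

where

$$\Pi_t(\theta)=\prod_{i<t}\big(1-F(p_i-\sigma\theta)\big),\qquad G_t(\theta)=F(p_t-\sigma\theta)(v-p_t-U_{t+1})-\Delta_t.$$

There are three cases.

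- If $p_t=0$ or $p_t\ge v$, then $G_t(\theta)\le-\Delta_t$.
- If $p_t=w_k+\sigma j$ and $j\ge\theta$, then $G_t(\theta)=\psi_t(k)+O^*(\tau)$.
- If $p_t=w_k+\sigma j$ and $j<\theta$, the acceptance probability is at most $A_k-2\alpha^2+O^*(\tau)$. Since $v-p_t-U_{t+1}\ge1/2$, we get $G_t(\theta)\le-\alpha^2+O^*(\tau)$.

Call $p_t$ *regular* if $p_t=w_t+\sigma j_t$ with $j_t\ge S-1$. A list of regular offers earns $U_1+O^*(\tau)$. In any list, every $G_t(\theta)$ is at most $O^*(\tau)$. At the first irregular offer, $G_t(S-1)\le-\alpha^3/4$ and $\Pi_t(S-1)\ge1/2$. Such a list earns at most $U_1-\alpha^3/(8S)+O^*(\tau)$ in expectation. An optimal list is therefore regular.

**Step 4: Only two offers remain for each worker.** Extend $\phi_t$ to $2S<j<3S$ so that (11) still holds. Since $F$ is flat there, these new values are at most $-4B$. For a regular list, write $F(p_t-\sigma\theta)=A_t+\tau\zeta_t(\theta)$, where $\zeta_t=O^*(1)$. Let $\bar\Pi_t=\prod_{i<t}(1-A_i)$. Substitution gives

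$$G_t(\theta)=-A_t\sigma\theta+\tau\rho_t\phi_t(j_t-\theta)-\tau\sigma j_t\zeta_t(\theta), \tag{13}$$

$$\Pi_t(\theta)=\bar\Pi_t\Big(1-\tau\sum_{i<t}\frac{\zeta_i(\theta)}{1-A_i}\Big)+O^*(\tau^2). \tag{14}$$

The expected profit is thus

$$V_1+\frac\tau S\sum_t\bar\Pi_t\rho_t\sum_\theta\phi_t(j_t-\theta)+O^*(\tau^2),$$

where $V_1=U_1-\sigma\frac{S-1}2\sum_t\bar\Pi_tA_t$ does not depend on the list.

If $j_t\in\{S-1,2S\}$, the inner sum is $\pm S\tau\beta_t$. For any other $j_t$, it includes the index $S$ or an index above $2S$, so it is at most $-4B+2B+O^*(\tau)\le-B$. Hence an optimal list has every $j_t\in\{S-1,2S\}$. Encode these two choices by $s_t=1$ and $s_t=-1$, respectively. Then $\phi_t(j_t-\theta)=s_t(u_t(\theta)+\tau\beta_t)$.

**Step 5: The second-order term.** Define

$$\zeta_t^0(\theta)=\frac{8BA_t}{\alpha\rho_t}(j_t-\theta)+s_tu_t(\theta),\qquad r_t(\theta)=-\frac{8BA_t}{\alpha}\theta+\rho_ts_tu_t(\theta).$$

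By (12)–(14), the expected profit equals $V_1+\tau^2\Psi(s)+O^*(\tau^3)$, where

$$\Psi(s)=\sum_t\bar\Pi_t\Big(\rho_t\beta_ts_t-\frac{8B}\alpha j_t\,\mathbb E[\zeta_t^0]\Big)-\sum_{i<t}\frac{\bar\Pi_t}{1-A_i}\,\mathbb E[\zeta_i^0r_t].$$

Expectations are over the uniform $\theta$. On $\{-1,1\}^n$, the function $\Psi$ is a multilinear polynomial of degree at most two.

The coefficient of $s_t$ is $\bar\Pi_t\rho_t\beta_t$ plus a rational number of size $O^*(1)$ that depends on neither $\tau$ nor any $\beta_i$. Choose $\beta_t$ to make this coefficient zero.

Since $j_i$ is affine in $s_i$ and $\mathbb E[u_t]=0$, the coefficient of $s_is_t$ for $i<t$ is

$$-\frac{\bar\Pi_t\rho_t}{1-A_i}\cdot\frac{\langle u_i,u_t\rangle}S.$$

The first fraction is within $6n\alpha$ of 1, and $\sum_{i<t}|\langle u_i,u_t\rangle|\le B^2/2$. Thus $\Psi(s)$ equals a known constant minus $\|\sum_ts_tu_t\|_2^2/(2S)$, up to an error of at most $0.03/S$. For large $\kappa$, the optimal profit $V^*$ therefore satisfies

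$$\Big|V^*-V_0+\frac{\tau^2}{2S}\mathrm{OPT}\Big|\le\frac{\tau^2}{20S} \tag{15}$$

for a known rational $V_0$. The instance and $V_0$ are computable in time polynomial in $n$, $S$, and $\log B$. Since OPT is an integer, any estimate of $V^*$ within $\tau^2/(10S)$ determines it.

**Step 6: Conclusion.** Partition and unweighted Max-Cut are NP-hard (Garey and Johnson 1979).

For part 1, take a Partition instance $z_1,\dots,z_n$ and set $S=2$ and $u_t=(z_t,-z_t)$. Then $\mathrm{OPT}=0$ exactly when an equal partition exists.

For part 2, take a graph on $n$ vertices and give each edge two coordinates. Let $u_t$ equal $(1,-1)$ on each edge incident to $t$, and zero elsewhere. Then OPT is eight times the minimum number of uncut edges, and $B$ is polynomial in $n$.

Halving all monetary amounts meets the normalization of Section 3.1. In the original units, $\mathrm{Regret}^*\le2$, so a list satisfying (1) earns within $2\varepsilon+2\eta$ of $V^*$. Its profit can be computed exactly. Taking $\varepsilon=\eta=\tau^2/(100S)$, which is inverse polynomial in $n$, would then solve Max-Cut in polynomial time. ∎

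### C.2 Proof of Theorem 5

Under ETH, 3-colorability of graphs on $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001). Given such a graph, divide its vertices into $k=\lceil\sqrt{\nu/\log\nu}\,\rceil$ groups of nearly equal size. A scenario is a group together with an assignment of three colors to its vertices. Order the $S\le k3^{\lceil\nu/k\rceil}$ scenarios arbitrarily and give them the uniform prior. Let $\lambda=1/(8k^2)$ and $\eta=\lambda^{k+1}/S$.

**Naming stage.** For $r=1,\dots,k$, the decision maker names a scenario $\theta_r$ of group $r$ and receives two responses in consecutive periods.

- The first equals 1 with probability $\lambda$ if $\theta\le\theta_r$, and with probability 1 otherwise.
- The second equals 1 with probability $\lambda$ if $\theta\ge\theta_r$, and with probability 1 otherwise.

Both probabilities are monotone in $\theta$. The observed state remembers $\theta_r$ only until the second response. This stage has no cost, and any response of 0 ends the process. After $2k$ responses of 1, each named scenario has likelihood $\lambda^{k+1}$ and every other scenario has likelihood $\lambda^k$.

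**Checking stage.** The next transition draws a uniformly random pair of distinct groups. The decision maker chooses a scenario from each. If the two choices properly color the union of the groups, the cost is 1 when $\theta$ is one of them and 0 otherwise. If they do not, the cost is 1 in every scenario.

If the graph is 3-colorable, naming and then choosing the parts of a proper coloring has expected cost $2\lambda^{k+1}/S=2\eta$. A policy with the required guarantee then costs at most $5\eta$.

Now consider any deterministic policy whose named scenarios do not form a proper coloring. Some pair of groups is improperly colored. When that pair is drawn, every choice incurs cost 1 in some unnamed scenario. The policy's expected cost is at least $\lambda^k/(k^2S)=8\eta$.

We can therefore decide 3-colorability by following the computed policy along the all-ones history and checking the coloring it names. The instance has $\log N=O(\nu/k+k\log k)=O(\sqrt{\nu\log\nu})$. A running time of $N^{o(\log N/\log\log N)}$ would be $2^{o(\nu)}$, contradicting ETH. ∎
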